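\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\abs}[1]{\lvert#1\rvert}
\def\E{{\mathbb E}}
\def\e{\varepsilon}
\def\C{{\mathscr C}}
\def\N{{\mathscr N}}
\def\T{{\mathscr T}}

\begin{document}
\title{Predictive PAC learnability without stationarity: learning from conditionally identically distributed inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random sequence is exchangeable exactly when it is stationary and conditionally identically distributed (c.i.d.), the latter meaning that its predictive distributions form a martingale. Pestov showed that VC classes are predictively PAC learnable from exchangeable inputs. We study what remains when stationarity is dropped. Every finite concept class $\C$ of VC dimension $d$ can be learned from one path of an unknown c.i.d.\ process, with expected error $O\bigl(d((\log\log\abs\C)^2+\log n)/n\bigr)$ after $n$ examples. For stationary or adversarial inputs, the worst-case dependence on the size of the class is $\log\abs\C$. A term of order $\log\log\abs\C$ is necessary in general, and a universally separable class is learnable under all c.i.d.\ inputs if and only if its Littlestone dimension $L$ is finite. The required sample size lies between orders $\log L$ and $L$, and both ends are attained in VC dimension at most four. Uniform convergence cannot give the upper bound. Our proof replaces the target by successively coarser approximations, each made at a moment when the next input carries little information about the previous one.
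\end{abstract}

\section{Introduction}

For i.i.d.\ inputs, the number of examples needed to learn a concept class is governed by its VC dimension \cite{BEHW}. Extensions to dependent inputs commonly assume a rate of mixing, so that one sample path reveals the underlying distribution \cite{vidyasagar}. Pestov \cite{pestov}, following Berti and Rigo \cite{BR}, proposed to ask only for good predictions along the continuation of the observed path. He proved that VC classes are learnable in this \emph{predictive} sense from exchangeable inputs, which need not mix at all.

His definition bounds the error at the next point $X_{n+1}$, given $X_1,\ldots,X_n$. It deserves to be called learning because the same bound then holds at every later point, with no retraining. The property responsible is that, given the past, all future points have the same distribution. Sequences with this property are called \emph{conditionally identically distributed}, or c.i.d.\ \cite{BPR}. They include randomly reinforced urns and the sequences behind martingale posterior inference \cite{FHW}. By a theorem of Kallenberg \cite{kallenberg},
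\[\text{exchangeable}\iff\text{stationary and c.i.d.}\]
So c.i.d.\ sequences are the natural scope of the predictive paradigm. What can be learned from them?

The usual tools are not available. A c.i.d.\ sequence need not be a mixture of i.i.d.\ sequences, its terms cannot be permuted, and the predictive Glivenko--Cantelli theorem of \cite{BR} can fail for it (Remark \ref{r:gc}). One can fall back on online learning, which handles a finite class $\C$ with about $\log\abs\C$ examples. For stationary inputs nothing better is possible, even in VC dimension one (Remark \ref{r:stat}).

We show that c.i.d.\ inputs are far easier. At any fixed accuracy and confidence,
\[O\bigl(d\,(\log\log\abs\C)^2\bigr)\]
examples suffice for \emph{every} finite class of VC dimension $d$. For halfspaces in a fixed dimension with $b$-bit coordinates, this is $O(\log^2b)$ examples, where stationary inputs require order $b$. The same bound holds for infinite VC classes, with $\abs\C$ replaced by a bound on the density of $X_1$.

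We also show that order $d\log\log\abs\C$ examples can be necessary, when $\abs\C$ is large in terms of $d$. Thus the dependence on $\abs\C$ is doubly logarithmic, with an exponent between one and two which we do not determine in general. For thresholds it is one. Among infinite classes, those learnable under all c.i.d.\ inputs are exactly the classes of finite Littlestone dimension. In particular, Pestov's theorem does not extend unchanged even to half-lines.

Earlier extensions of \cite{pestov} go in other directions. Shalizi and Kontorovich \cite{SK} treat mixtures of processes that are already learnable. Zimin and Lampert \cite{ZL} study the conditional risk using sequential complexity measures. Dawid and Tewari \cite{DT} show that learnability under all processes is online learnability, and Hanneke \cite{hanneke} studies consistency without uniform rates. Bounds in terms of the VC dimension are known if the learner can simulate the process \cite{VSGR}, or if all conditional densities are bounded by some $M$, at a cost logarithmic in $M$ \cite{HRS}. Our learner knows nothing about the law of the inputs, which may depend on the target.

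Two ingredients of the upper bound are familiar: learning from a finite net \cite{BI,HRS}, and paying for a change of measure with mutual information \cite{XR,BMNSY}. The new step is to alternate them along the sample path, halving the logarithm of the size of the net each time. The martingale property keeps every approximation valid for the whole future.

\section{Setting for learnability}

The domain $\Omega$ is a standard Borel space. A \emph{concept class} $\C$ is a family of Borel functions $\Omega\to\{0,1\}$. It is \emph{universally separable} if it has a countable subfamily such that each member of $\C$ is the pointwise limit of a sequence from that subfamily. We write $\log$ for the natural and $\lg$ for the binary logarithm, and $X_{\le t}$ for $(X_1,\ldots,X_t)$.

A \emph{learning rule} assigns to a labelled sample a hypothesis $h\colon\Omega\to[0,1]$, whose value is jointly Borel in the sample and the point. Let $h_n$ be its output on $(X_t,f(X_t))_{t\le n}$. As in \cite{pestov}, the rule is \emph{predictively PAC} under a family of processes, with sample complexity $s(\delta,\e)$, if
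\[P\bigl\{\E\bigl(\abs{h_n-f}(X_{n+1})\mid X_{\le n}\bigr)>\e\bigr\}<\delta\]
for all $n\ge s(\delta,\e)$, all $f\in\C$ and all processes in the family. We work with the minimax error
\[R_n(\C)=\inf_{\text{rules}}\ \sup_{f\in\C}\ \sup_{(X_t)\text{ c.i.d.}}\E\abs{h_n-f}(X_{n+1}).\]
An expected error below $\e\delta$ gives the predictive PAC inequality, by Markov's inequality. Conversely, that inequality bounds the expected error by $\e+\delta$. Hence $\C$ is predictively PAC learnable under c.i.d.\ inputs if and only if $R_n(\C)\to0$.

The class $\C$ \emph{shatters a tree of depth} $L$ if to each $y=(y_0,\ldots,y_{L-1})\in\{0,1\}^L$ one can assign a concept $f_y\in\C$ and points $x_0(y),\ldots,x_{L-1}(y)$ so that $x_i(y)$ depends only on $y_0,\ldots,y_{i-1}$ and $f_y(x_i(y))=y_i$. The supremum of such $L$ is the \emph{Littlestone dimension}. It equals the least worst-case number of mistakes of a deterministic online learner \cite{littlestone}. The class $\T_N$ of thresholds $\mathbf 1\{x>c\}$ on $\{1,\ldots,N\}$ has $N+1$ members, VC dimension one and Littlestone dimension $\lfloor\lg(N+1)\rfloor$.

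We use two standard facts. The first is Haussler's theorem \cite{haussler}: for any probability measure $\mu$ and $0<\eta\le1$, a class of VC dimension at most $d$ contains an $\eta$-net of size at most $e(d+1)(2e/\eta)^d$ for the distance $\mu\{f\ne g\}$. For $d\ge1$ and $r\ge4$ this gives
\begin{equation}\label{eq:net}
\text{an $e^{-2r}$-net of size at most $e^{3dr}$.}
\end{equation}

The second concerns finitely valued random variables $U,V$ with mutual information $I(U;V)$. If a set $A$ has measure at most $e^{-2r}$ under the product of their laws, then
\begin{equation}\label{eq:dv}
P\{(U,V)\in A\}\le\frac{I(U;V)+e^{-r}}{r}.
\end{equation}
Indeed, the Donsker--Varadhan inequality for the function $r\mathbf 1_A$ bounds $rP\{(U,V)\in A\}$ by $I(U;V)+\log(1+e^re^{-2r})$.

\section{Conditionally identically distributed variables}

\begin{definition}[\cite{kallenberg,BPR}]
A sequence $(X_t)$ is \emph{c.i.d.} if for all $0\le t<s$
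\begin{equation}\label{eq:cid}
(X_{\le t},X_s)\ \text{ and }\ (X_{\le t},X_{t+1})\ \text{ have the same law.}
\end{equation}
\end{definition}

The property is preserved by mixtures and by applying a fixed Borel map to all terms. A finite sequence satisfying (\ref{eq:cid}) extends to an infinite one by repeating its last term.

Suppose that $(X_t)$ is adapted to a filtration $(\mathscr G_t)$ and that $a_t(A)=P(X_{t+1}\in A\mid\mathscr G_t)$ is a martingale for every Borel set $A$. Then $P(X_s\in A\mid\mathscr G_t)=a_t(A)$ for all $s>t$, so the sequence is c.i.d. We use this to construct a c.i.d.\ sequence whose nonzero terms are strictly increasing. Let $\lambda_J$ denote the uniform distribution on an interval $J$.

\begin{lemma}\label{l:climb}
Let $0<p\le1/2$. There are random variables $U_t\in[0,1)$ and half-open dyadic intervals $[1/2,1)=J_0\supseteq J_1\supseteq\cdots$, adapted to a filtration $(\mathscr G_t)$, such that:
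\begin{enumerate}
\item given $\mathscr G_t$, the law of $U_{t+1}$ is $(1-p)\delta_0+p\lambda_{J_t}$;
\item $(\lambda_{J_t})$ is a martingale, so that $(U_t)$ is c.i.d.;
\item $U_1,\ldots,U_t<\inf J_t$;
\item $\E\bigl(\lg(\abs{J_t}/\abs{J_{t+1}})\mid\mathscr G_t\bigr)=4p$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Cut $J_t$, from left to right, into intervals $K_0,K_1,\ldots$ with $\abs{K_i}=2^{-i-1}\abs{J_t}$. With probability $1-2p$, put $J_{t+1}=J_t$ and $U_{t+1}=0$. With probability $p2^{-i}$, for $i\ge0$, put $J_{t+1}=K_i$. In that case let $U_{t+1}=0$ if $i=0$, and let $U_{t+1}$ be uniform on $K_{i-1}$ if $i\ge1$.

The point $U_{t+1}$ falls in $K_{i-1}$ with probability $p2^{-i}=p\lambda_{J_t}(K_{i-1})$, which gives 1). The conditional mean of $\lambda_{J_{t+1}}$ is
\[(1-2p)\lambda_{J_t}+2p\sum_{i\ge0}2^{-i-1}\lambda_{K_i}=\lambda_{J_t},\]
which gives 2). Property 3) holds by construction, and 4) is the identity $\sum_{i\ge0}p2^{-i}(i+1)=4p$.
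\end{IEEEproof}

\begin{remark}\label{r:gc}
Take $p=1/2$. The half-line $(-\infty,\max_{t\le n}U_t]$ has empirical measure $1$ and predictive probability $1/2$, for every $n$. So the theorem of Berti and Rigo \cite{BR} fails for c.i.d.\ sequences.

Now let $N=2^{b+1}$ and $X_t=1+\lfloor NU_t\rfloor$. For $n\le b/4$, Markov's inequality gives $\abs{J_n}\ge1/N$ with probability at least $1/2$. Hence $X_{n+1}$ exceeds all earlier points with probability at least $1/4$. If the target in $\T_N$ is zero, the rule returning the pointwise largest consistent concept therefore needs order $\log N$ examples. No argument valid for all consistent rules can give a doubly logarithmic bound.
\end{remark}

On the other hand, (\ref{eq:cid}) is all that the usual passage from online to batch learning requires. We record this for exponential weights \cite{LW}.

\begin{lemma}\label{l:weights}
Let $k\le n$, and let $\N$ be a list of at most $K$ concepts, computed measurably from $X_{\le k}$. There is a rule with the following property. For every c.i.d.\ sequence $(X_t,Y_t)$ in $\Omega\times\{0,1\}$ and every random member $g'$ of the list,
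\begin{multline*}
\E\abs{h_n(X_{n+1})-Y_{n+1}}\\
\le2\max_{k<s\le n+1}P\{g'(X_s)\ne Y_s\}+\frac{2\log K}{n-k+1}.
\end{multline*}
\end{lemma}

\begin{IEEEproof}
For $t\ge k$, give $g\in\N$ the weight $e^{-M_t(g)}$, where $M_t(g)$ counts its mistakes at times $k+1,\ldots,t$. Let $w_t$ be the weighted average of the list, and let $\alpha_t=\abs{w_t(X_{t+1})-Y_{t+1}}$. At time $t+1$ the total weight is multiplied by $1-(1-e^{-1})\alpha_t\le e^{-\alpha_t/2}$. It starts at no more than $K$ and ends at no less than $e^{-M_{n+1}(g')}$. Therefore
\[\sum_{t=k}^n\alpha_t\le2M_{n+1}(g')+2\log K.\]
By (\ref{eq:cid}), $\E\alpha_t=\E\abs{w_t(X_{n+1})-Y_{n+1}}$. Let $h_n$ be the average of $w_k,\ldots,w_n$, and take expectations.
\end{IEEEproof}

\section{Predictive PAC learnability of VC classes}

It remains to find a short list containing a good approximation to the target. A net for the law of $X_1$ would do, but a single c.i.d.\ path need not reveal that law. The next lemma is the core of the paper. It treats a random target whose joint law with the inputs is known, and it uses no labels. The minimax theorem will then remove the need to know the law.

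\begin{lemma}\label{l:main}
Let $\Omega$ be finite and let $\C$ have VC dimension at most $d$, where $d\ge1$. Let $r\ge4$, and let $\ell,m\ge1$ be integers with $\log\abs\C\le3d\,2^\ell r$. Let $g$ be a random element of $\C$, and let $(X_t)$ be c.i.d.\ conditionally on $g$.

Then there are a list $\N\subseteq\C$ of size at most $e^{3dr}$, which is a function of $X_{\le\ell m}$, and a random member $g'$ of $\N$, such that for every $s>\ell m$
\[P\{g'(X_s)\ne g(X_s)\}\le\frac{6d\ell}{m}+e^{-r}.\]
\end{lemma}

\begin{IEEEproof}
Put $r_j=2^{\ell-j}r$. For $j=0,\ldots,\ell$ we construct a list $\N_j\subseteq\C$ of size at most $e^{3dr_j}$, which is a function of $X_{\le jm}$, and a member $g_j\in\N_j$, which is a function of $g$ and $X_{\le jm}$. Start with $\N_0=\C$ and $g_0=g$.

Suppose that $\N_j$ and $g_j$ are given, with $j<\ell$. By the chain rule for mutual information,
\begin{align*}
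\sum_{t=jm}^{(j+1)m-1}I(g_j;X_{t+1}\mid X_{\le t})&\le H(g_j\mid X_{\le jm})\\
&\le3dr_j=6dr_{j+1}.
\end{align*}
Fix a nonrandom $t$ in this range for which
\begin{equation}\label{eq:quiet}
I(g_j;X_{t+1}\mid X_{\le t})\le\frac{6dr_{j+1}}{m}.
\end{equation}
Let $a$ be the law of $X_{t+1}$ given $X_{\le t}$ alone, without conditioning on $g$. By (\ref{eq:net}) there are a list $\N_{j+1}\subseteq\C$ of size at most $e^{3dr_{j+1}}$ and a map $q\colon\C\to\N_{j+1}$, both determined by $X_{\le t}$, such that
\[a\{x\colon q(u)(x)\ne u(x)\}\le e^{-2r_{j+1}}\quad\text{for all }u\in\C.\]
Put $g_{j+1}=q(g_j)$.

Condition on $X_{\le t}$. The set $\{(u,x)\colon q(u)(x)\ne u(x)\}$ has measure at most $e^{-2r_{j+1}}$ under the product of the conditional laws of $g_j$ and $X_{t+1}$. Apply (\ref{eq:dv}), average over $X_{\le t}$, and use (\ref{eq:quiet}). This gives, for $s=t+1$,
\begin{equation}\label{eq:step}
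P\{g_{j+1}(X_s)\ne g_j(X_s)\}\le\frac{6d}{m}+\frac{e^{-r_{j+1}}}{r_{j+1}}.
\end{equation}
Both $g_j$ and $g_{j+1}$ are functions of $(g,X_{\le t})$. By the c.i.d.\ assumption, the law of $(g,X_{\le t},X_s)$ is the same for all $s>t$. Hence (\ref{eq:step}) holds for \emph{every} $s>t$. This completes the inductive step.

Take $\N=\N_\ell$ and $g'=g_\ell$, and add the inequalities (\ref{eq:step}) for a fixed $s>\ell m$. Their last terms sum to at most $2e^{-r}/r\le e^{-r}$.
\end{IEEEproof}

Our main theorem allows labels that do not come from the class.

\begin{theorem}\label{th:main}
Let $\C$ be a finite concept class of VC dimension at most $d$ on a standard Borel space, and let $n\ge d\ge1$. Put $r=4+\log(n/d)$, and let $\ell\ge1$ be an integer with $\log\abs\C\le3d\,2^\ell r$. There is a learning rule such that, for every c.i.d.\ sequence $(X_t,Y_t)$ in $\Omega\times\{0,1\}$,
\begin{multline*}
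\E\abs{h_n(X_{n+1})-Y_{n+1}}\le2\min_{g\in\C}P\{g(X_1)\ne Y_1\}\\
+\frac{100\,d}{n}\Bigl(\ell^2+\log\frac nd\Bigr).
\end{multline*}
\end{theorem}

\begin{IEEEproof}
Replace each point $x$ by the vector $(g(x))_{g\in\C}$. This preserves the c.i.d.\ property and the VC dimension, so we may assume that $\Omega$ is finite. The rules for samples of size $n$ then form a finite-dimensional cube.

Write $Z_t=(X_t,Y_t)$. Consider the laws of $(g,Z_1,\ldots,Z_{n+1})$, with $g\in\C$, under which $(Z_t)$ satisfies (\ref{eq:cid}) conditionally on $g$. These are linear constraints, so the laws form a compact convex polytope. The quantity
\begin{equation}\label{eq:payoff}
\E\abs{h_n(X_{n+1})-Y_{n+1}}-2P\{g(X_1)\ne Y_1\}
\end{equation}
is affine in the law. It is also affine in the rule, because the labels are $0$ or $1$. By the minimax theorem, it suffices to bound (\ref{eq:payoff}) for each such law, using a rule that may depend on the law. The laws with nonrandom $g$ then give the assertion.

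If $n<2\ell$, the claimed bound exceeds one. Otherwise put $m=\lfloor n/(2\ell)\rfloor\ge n/(4\ell)$ and $k=\ell m\le n/2$. Take $\N$ and $g'$ from Lemma \ref{l:main}. The pairs $(g,Z_s)$ all have the same law, so for $s>k$
\[P\{g'(X_s)\ne Y_s\}\le P\{g(X_1)\ne Y_1\}+\frac{24d\ell^2}{n}+e^{-r}.\]
Being a mixture of c.i.d.\ sequences, $(Z_t)$ is c.i.d. Lemma \ref{l:weights} therefore supplies a rule for which (\ref{eq:payoff}) is at most
\[\frac{48d\ell^2}{n}+2e^{-r}+\frac{12dr}{n}\le\frac dn\Bigl(48\ell^2+49+12\log\frac nd\Bigr).\]
Since $\ell\ge1$, this is within the stated bound.
\end{IEEEproof}

\begin{corollary}\label{c:finite}
Let $\C$ be a finite class of VC dimension $d\ge1$, and let $\ell=\max\{1,\lceil\lg(d^{-1}\log\abs\C)\rceil\}$. Then for $n\ge d$
\[R_n(\C)\le\frac{100\,d}{n}\Bigl(\ell^2+\log\frac nd\Bigr).\]
Consequently $\C$ is predictively PAC learnable under all c.i.d.\ inputs, with
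\[s(\delta,\e)=O\Bigl(\frac{d}{\e\delta}\Bigl(\ell^2+\log\frac1{\e\delta}\Bigr)\Bigr).\]
\end{corollary}

This is the case $Y_t=f(X_t)$ of the theorem. By (\ref{eq:cid}), the guarantee holds at each future point $X_s$, $s>n$.

\begin{corollary}\label{c:density}
Let $\C$ be any class of finite VC dimension $d\ge1$. Fix a probability measure $\nu$ and a number $M\ge1$, and put $\ell=\max\{1,\lceil\lg(1+\log M)\rceil\}$. For $n\ge d$, there is a rule with expected error at most $101(d/n)(\ell^2+\log(n/d))$ for every $f\in\C$ and every c.i.d.\ sequence in which $X_1$ has density at most $M$ with respect to $\nu$.
\end{corollary}

\begin{IEEEproof}
Let $r$ be as in the theorem and put $r'=r(1+\log M)$. By (\ref{eq:net}), $\C$ contains an $e^{-2r'}$-net $\C'$ for $\nu$ with $\log\abs{\C'}\le3d\,2^\ell r$. For each $f\in\C$, some $g\in\C'$ satisfies
\[P\{g(X_1)\ne f(X_1)\}\le Me^{-2r'}\le e^{-r}\le\frac{d}{2n}.\]
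Apply the theorem to $\C'$.
\end{IEEEproof}

Only the law of $X_1$ is restricted here. The predictive distributions may be singular with respect to $\nu$.

\begin{remark}
Both corollaries hold for classes of $[0,1]$-valued functions whose subgraphs have VC dimension $d$. Attach independent uniform variables $V_t\in[0,1]$ to the inputs. The sequence $(X_t,V_t)$ is c.i.d., and we learn the concept $\mathbf 1\{v<f(x)\}$ from it. Integrating the resulting hypothesis over $v$ and over $V_1,\ldots,V_n$ gives an estimate of $f$ whose expected absolute error is no larger.
\end{remark}

\section{The limits of predictive PAC learnability}

For a class $\C$ on $\Omega$, let $\C^k$ be the class on $k$ disjoint copies of $\Omega$ obtained by choosing a member of $\C$ on each copy.

\begin{theorem}\label{th:lower}
If $\C$ shatters a tree of depth $2^{b+1}$, where $b\ge1$ is an integer, then for all $k,n\ge1$
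\[R_n(\C^k)\ge\min\Bigl\{\frac18,\frac{kb}{32n}\Bigr\}.\]
\end{theorem}

\begin{IEEEproof}
Take $k$ independent copies of the process in Lemma \ref{l:climb}, with $p=\min\{1/2,kb/(8n)\}$. At time $t$ choose an index $\kappa_t\in\{1,\ldots,k\}$ uniformly and independently, advance that copy by one step, and call its output $U_t$. Let $J_t^\kappa$ be the current interval of copy $\kappa$. Given everything up to time $t$, the pair $(\kappa_{t+1},U_{t+1})$ has law
\[\frac1k\sum_{\kappa=1}^k\delta_\kappa\otimes\bigl((1-p)\delta_0+p\lambda_{J_t^\kappa}\bigr).\]
This is a martingale, so the sequence of pairs is c.i.d.

Put $D_t=\lfloor2^{b+1}U_t\rfloor$. Given strings $y^1,\ldots,y^k$, let the target be $f_{y^\kappa}$ on copy $\kappa$ of $\Omega$, and let $X_t$ be the point $x_{D_t}(y^{\kappa_t})$ of copy $\kappa_t$. For every choice of the strings, $(X_t)$ is c.i.d.

For each $\kappa$, the mean of $\lg(\abs{J_0^\kappa}/\abs{J_n^\kappa})$ is $4pn/k\le b/2$. Thus $\abs{J_n^\kappa}\ge2^{-b-1}$ with probability at least $1/2$. With probability at least $p/2$, this holds for $\kappa=\kappa_{n+1}$ and also $U_{n+1}\ne0$. On that event $\inf J_n^\kappa$ is a multiple of $2^{-b-1}$, so $D_{n+1}>D_t$ for all $t\le n$ with $\kappa_t=\kappa$.

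Now choose the strings uniformly at random, independently of the process. Conditionally on the pairs $(\kappa_t,U_t)$, on the above event, the label of $X_{n+1}$ is a fair bit on which neither the labelled sample nor $X_{n+1}$ depends. Every rule therefore has average error at least $p/4$.
\end{IEEEproof}

For $N=2^{2^{b+1}}-1$, the class $\T_N^d$ has VC dimension $d$, and its parameter in Corollary \ref{c:finite} is $\ell=b+1$. Its minimax error is at least $\min\{1/8,d\ell/(64n)\}$. Hence $\ell^2$ cannot be replaced in that corollary by anything of smaller order than $\ell$.

\begin{theorem}\label{th:char}
A universally separable concept class $\C$ is predictively PAC learnable under all c.i.d.\ inputs if and only if its Littlestone dimension $L$ is finite. For $4\le L<\infty$,
\[\frac1{96}\min\Bigl\{1,\frac{\lg L}{n}\Bigr\}\le R_n(\C)\le\frac{L}{n+1}.\]
\end{theorem}

\begin{IEEEproof}
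Apply Theorem \ref{th:lower} with $k=1$. If $L=\infty$, it gives $R_n(\C)\ge1/8$ for every $n$. If $4\le L<\infty$, take $b=\lfloor\lg L\rfloor-1\ge(\lg L)/3$.

For the upper bound, let $L$ be any finite value and let $\C'$ be a countable subfamily witnessing universal separability. Every finite sample labelled by a member of $\C$ is also labelled by a member of $\C'$. Run Littlestone's standard optimal algorithm \cite{littlestone} for $\C'$. It predicts the label that leaves the consistent subclass of larger Littlestone dimension, and it makes at most $L$ mistakes. It is Borel, since a subclass of $\C'$ has dimension at least $j$ exactly when it contains one of a fixed countable collection of finite families.

Let $w_t$ be its hypothesis after $t$ examples. By (\ref{eq:cid}),
\[\sum_{t=0}^n\E\abs{w_t-f}(X_{n+1})=\sum_{t=0}^n\E\abs{w_t-f}(X_{t+1})\le L.\]
Output the average of $w_0,\ldots,w_n$.
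\end{IEEEproof}

\begin{remark}\label{r:stat}
For comparison, under \emph{stationary} inputs every class with $2\le L<\infty$ has minimax error at least $\min\{1,L/n\}/18$. To see this, put $k=\lceil2n/L\rceil$. List $x_0(y),\ldots,x_{L-1}(y)$, each $k$ times in a row, and repeat the list periodically with a uniform random phase. With probability $\lfloor L/2\rfloor/(kL)\ge1/(3k)$, time $n+1$ begins the run of some $x_i(y)$ with $i\ge L/2$. The preceding $n$ points then have smaller indices. For random $y$, the error is therefore at least $1/(6k)$, and $k\le3\max\{1,n/L\}$.
\end{remark}

We finish by showing that both bounds of Theorem \ref{th:char} are attained up to constants. Thresholds attain the lower one.

\begin{theorem}\label{th:thr}
For $N\ge15$ and $n\ge2$,
\[R_n(\T_N)=O\Bigl(\frac{\log\log N+\log n}{n}\Bigr).\]
Hence $R_n(\T_N)=\Theta(\min\{1,(\log\log N)/n\})$ for $2\le n\le\log N$.
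\end{theorem}

\begin{IEEEproof}
First let $(D_t)$ be a c.i.d.\ sequence with values in a set of $K\ge2$ real numbers. Let $A$ be the event that $D_{k+1}>D_t$ for all $t\le k$, and put $\rho=P(A)$. We claim that
\begin{equation}\label{eq:record}
\rho\le\frac{2\log(Kk)}{k}.
\end{equation}
We may assume $\rho\ge1/k$. Put $q_t(z)=P(D_{t+1}\ge z\mid D_{\le t})$. Since $(1-q)e^q\le1$, for each value $z$ the process
\[\mathbf 1\{D_1,\ldots,D_t<z\}\exp\sum_{s<t}q_s(z)\]
is a supermartingale starting at one. Let $\Lambda=\sum_{s<k}q_s(D_{k+1})$. Summing over $z$ gives $\E(\mathbf 1_Ae^\Lambda)\le K$, and Jensen's inequality gives $\E(\Lambda\mid A)\le\log(K/\rho)\le\log(Kk)$.

By (\ref{eq:cid}), $q_s$ is also the upper tail function of $D_{k+1}$ given $D_{\le s}$. Hence $P\{q_s(D_{k+1})\le u\}\le u$, and
\[\E(q_s(D_{k+1})\mid A)\ge\int_0^\rho(1-u/\rho)\,du=\rho/2.\]
Summing over $s<k$ proves (\ref{eq:record}).

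Now let the target be $\mathbf 1\{x>c\}$, with $c\in\{1/2,3/2,\ldots,N+1/2\}$. The function $j(x)=\lfloor\lg\abs{x-c}\rfloor$ takes its values in $S=\{-1,0,\ldots,\lfloor\lg N\rfloor\}$. Put $K=\abs S$ and $k=\lfloor n/2\rfloor$. Form the list of at most $2Kk$ thresholds located at
\[X_t\pm3\cdot2^{j-1},\qquad t\le k,\quad j\in S.\]
If $j^*=\min_{t\le k}j(X_t)$, one of these locations is within $2^{j^*-1}$ of $c$. The corresponding threshold is correct at every $x$ with $j(x)\ge j^*$. By (\ref{eq:cid}) and (\ref{eq:record}) for $D_t=-j(X_t)$, its error at each $X_s$, $s>k$, is at most $2\log(Kk)/k$. Lemma \ref{l:weights} gives the upper bound, and Theorem \ref{th:char} gives the matching lower bound.
\end{IEEEproof}

Since $L\le\lg\abs\C$, one might hope to replace $\log\abs\C$ by $L$ in Corollary \ref{c:finite}. The last result rules this out.

\begin{theorem}\label{th:example}
For every $n$ there is a finite class $\C$ of VC dimension at most $4$ and Littlestone dimension at most $n+2$ such that $R_n(\C)\ge1/2$.
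\end{theorem}

\begin{IEEEproof}
\emph{The process.} We define finite sets $V_n$ and c.i.d.\ sequences $W^{(n)}$ in $V_n$ by induction, starting from a one-point set $V_0$. Let $V_n$ be the vertex set of a $k$-regular bipartite graph without $4$-cycles, where $k=\abs{V_{n-1}}$. For instance, take a prime $q>k$ and two copies of $\{1,\ldots,k\}\times\mathbb Z_q$, and join $(a,b)$ in the first to $(s,c)$ in the second when $b=sa+c$. By K\"onig's theorem, the edges can be properly coloured by $V_{n-1}$. Write $v\cdot c$ for the neighbour of $v$ along the colour $c$.

Choose $v\in V_n$ uniformly and independently of $W^{(n-1)}$, and put
\[W^{(n)}_1=v,\qquad W^{(n)}_{t+1}=v\cdot W^{(n-1)}_t.\]
Each map $v\mapsto v\cdot c$ is a bijection, so all terms are uniform. This is (\ref{eq:cid}) for $t=0$. For $t\ge1$, condition on $v$ and use the inductive hypothesis.

Call a possible value of $W^{(n)}_{\le n+1}$ a \emph{history}. By induction, its entries are distinct. We also have:

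$(*)$ Two histories share at most two entries outside their longest common initial segment.

Indeed, histories with different first entries lie in the closed neighbourhoods of two different vertices. These meet in at most two points, since the graph has no cycles of length three or four. If the first entries agree, apply $(*)$ in $V_{n-1}$.

\emph{The class.} Let $\theta=(\theta_A)$ assign a bit to each history $A$. For $v\in V_n$ put
\[x_\theta(v)=\bigl(v,(\theta_A)_{A\not\ni v}\bigr),\]
and let $\Omega$ consist of all these points. Let $f_\theta(x_\theta(v))$ be the sum modulo two of the bits $\theta_A$ over the histories $A$ ending in $v$. Let $f_\theta$ vanish at all other points of $\Omega$, and let $\C$ consist of the functions $f_\theta$.

For the target $f_\theta$ use the c.i.d.\ inputs $X_t=x_\theta(W^{(n)}_t)$. If the history is $A$, flipping $\theta_A$ changes neither $X_1,\ldots,X_{n+1}$ nor the first $n$ labels, but it changes the last label. For uniformly random $\theta$, every rule thus has error $1/2$.

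\emph{The dimensions.} Observe that $x_\theta(v)=x_{\theta'}(v)$ exactly when $v$ belongs to every history on which $\theta$ and $\theta'$ differ. For $\theta\ne\theta'$, the functions $f_\theta$ and $f_{\theta'}$ therefore share at most $n+1$ positive points. An online learner can predict zero at all new points until it has seen $n+2$ positive ones, and these determine $\theta$. So the Littlestone dimension is at most $n+2$.

Suppose five points are shattered. All five are positive for some $f_\theta$, so they have the form $x_\theta(v)$. Another concept is positive at exactly four of them, and the four corresponding vertices must lie in one history $A_0$. Name them $v_1,v_2,v_3,v_4$ in their order in $A_0$. Choose $f_{\theta'}$ which vanishes at $x_\theta(v_1)$ and is positive at the other three.

Every history $A$ on which $\theta$ and $\theta'$ differ contains $v_2,v_3,v_4$. By $(*)$, its common initial segment with $A_0$ contains $v_2$. Hence $A$ contains $v_1$ and does not end in $v_1$. It follows that $x_{\theta'}(v_1)=x_\theta(v_1)$ and that $f_{\theta'}$ takes the same value as $f_\theta$ there, namely one. This is a contradiction.
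\end{IEEEproof}

\section{Conclusion}

The two halves of exchangeability contribute very differently to learning. Under stationarity alone, the number of examples must be of the order of the Littlestone dimension. The martingale property alone recovers the classical VC bound on the expected error, up to a term that is doubly logarithmic in the size of the class. This term cannot be removed, and for infinite classes it moves the boundary of learnability from finite VC dimension to finite Littlestone dimension.

Three questions remain open. Can $\ell^2$ be replaced by $\ell$ in Theorem \ref{th:main}, as it can for thresholds? Our rule comes from the minimax theorem; is there an efficient rule with a comparable guarantee for halfspaces? Finally, Theorems \ref{th:thr} and \ref{th:example} show that classes of bounded VC dimension and comparable Littlestone dimension can need exponentially different sample sizes. Is there a combinatorial parameter that determines the sample size up to a constant factor?

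\begin{thebibliography}{99}

\bibitem{BMNSY} R. Bassily, S. Moran, I. Nachum, J. Shafer and A. Yehudayoff, ``Learners that use little information,'' in \emph{Proc. Algorithmic Learning Theory}, 2018.

\bibitem{BI} G. Benedek and A. Itai, ``Learnability with respect to fixed distributions,'' \emph{Theoret. Comput. Sci.}, vol. 86, pp. 377--389, 1991.

\bibitem{BPR} P. Berti, L. Pratelli and P. Rigo, ``Limit theorems for a class of identically distributed random variables,'' \emph{Ann. Probab.}, vol. 32, pp. 2029--2052, 2004.

\bibitem{BR} P. Berti and P. Rigo, ``A Glivenko--Cantelli theorem for exchangeable random variables,'' \emph{Statist. Probab. Lett.}, vol. 32, pp. 385--391, 1997.

\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol. 36, pp. 929--965, 1989.

\bibitem{DT} A. P. Dawid and A. Tewari, ``On learnability under general stochastic processes,'' arXiv:2005.07605.

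\bibitem{FHW} E. Fong, C. Holmes and S. G. Walker, ``Martingale posterior distributions,'' \emph{J. Roy. Statist. Soc. Ser. B}, vol. 85, pp. 1357--1391, 2023.

\bibitem{HRS} N. Haghtalab, T. Roughgarden and A. Shetty, ``Smoothed analysis with adaptive adversaries,'' in \emph{Proc. IEEE FOCS}, 2021.

\bibitem{hanneke} S. Hanneke, ``Learning whenever learning is possible: universal learning under general stochastic processes,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.

\bibitem{haussler} D. Haussler, ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,'' \emph{J. Combin. Theory Ser. A}, vol. 69, pp. 217--232, 1995.

\bibitem{kallenberg} O. Kallenberg, ``Spreading and predictable sampling in exchangeable sequences and processes,'' \emph{Ann. Probab.}, vol. 16, pp. 508--534, 1988.

\bibitem{littlestone} N. Littlestone, ``Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm,'' \emph{Machine Learning}, vol. 2, pp. 285--318, 1988.

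\bibitem{LW} N. Littlestone and M. Warmuth, ``The weighted majority algorithm,'' \emph{Inform. and Comput.}, vol. 108, pp. 212--261, 1994.

\bibitem{pestov} V. Pestov, ``Predictive PAC learnability: a paradigm for learning from exchangeable input data,'' in \emph{Proc. IEEE Int. Conf. on Granular Computing}, 2010, pp. 387--391; arXiv:1006.1129.

\bibitem{SK} C. R. Shalizi and A. Kontorovich, ``Predictive PAC learning and process decompositions,'' in \emph{Advances in Neural Information Processing Systems 26}, 2013; arXiv:1309.4859.

\bibitem{vidyasagar} M. Vidyasagar, \emph{Learning and Generalization, with Applications to Neural Networks}, 2nd ed. Springer, 2003.

\bibitem{VSGR} S. Voitovych, A. Shetty, N. Golowich and A. Rakhlin, ``Learning with simulators: no regret in a computationally bounded world,'' arXiv:2606.13576.

\bibitem{XR} A. Xu and M. Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{Advances in Neural Information Processing Systems 30}, 2017.

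\bibitem{ZL} A. Zimin and C. H. Lampert, ``Learning theory for conditional risk minimization,'' in \emph{Proc. AISTATS}, 2017.

\end{thebibliography}
\end{document}
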